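# MindTheVariance: Optimal Staleness-Adaptive Step Sizes and a Sharp Threshold for Acceleration by Asynchrony

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous parallel SGD (*AsyncPSGD*), the server can scale each gradient by a function $\alpha(\tau)$ of its staleness $\tau$. We determine the best such function for strongly monotone Lipschitz problems, a class that includes strongly convex-concave min-max problems. For independent staleness with any distribution, the best convergence time at condition number $\kappa$ is
$$\max\{1+2\,\mathbf E\tau-\operatorname{Var}\tau,\ 0\}\,\kappa^2+o(\kappa^2).$$
The optimal rule is affine, $\alpha(\tau)\propto 1+\mathbf E\tau-\tau$, so sufficiently stale gradients are applied backwards. When $\operatorname{Var}\tau>2\,\mathbf E\tau+1$, the time drops to $\Theta(\kappa)$, the optimal order for first-order methods. The iteration then also converges on every solvable monotone Lipschitz problem, including bilinear games. A synchronous execution achieves neither, whatever its scalar step sizes. The same formula holds for $m$ workers with bounded random computation times. Under a uniformly random scheduler two workers suffice for acceleration, and $m$ workers attain the optimal time $\Theta(\sqrt m\,\kappa)$.

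## I. Introduction

Large learning problems are often solved by workers that evaluate gradients concurrently and send them to a parameter server. If nobody waits, the server performs
$$x_{t+1}=x_t-\alpha(\tau_t)\,\widehat G(x_{t-\tau_t}),\tag{1}$$
where $\widehat G$ estimates a vector field $G$ and $\tau_t$ is the staleness of the update. For minimization, $G=\nabla f$. For $\min_u\max_v f(u,v)$, the field is $G=(\nabla_uf,-\nabla_vf)$, and (1) is gradient descent-ascent.

**Motivation and summary of state-of-the-art.** Mitliagkas et al. [3] observed that geometric staleness acts like momentum in expectation. Bäckström, Papatriantafilou and Tsigas [1] proposed to control this effect through the function $\alpha(\tau)$, and modelled staleness by Poisson and Conway-Maxwell-Poisson (CMP) distributions. Their convergence bound [1, Theorem 6] depends on $\mathbf E[\alpha]$, $\mathbf E[\alpha^2]$ and $\mathbf E[\tau\alpha]$. Its proof uses strong monotonicity and Lipschitz continuity, but never that the field is a gradient.

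Other staleness-adaptive rules mostly damp or discard old gradients [2], [4]–[6]. For min-max problems, the known guarantees for the plain iteration deteriorate with delay [8], and faster methods change the algorithm [9]–[12].

**Challenges.** Two questions remain from [1]: (i) which function $\alpha(\tau)$ is best for a given staleness distribution, and (ii) whether adaptation can cancel the cost of staleness, or even reverse it. The expected iterate cannot answer them. A rule that improves the mean dynamics also injects noise, because its steps are random, and the two effects have the same order.

**Contributions.** We answer both questions for monotone problems.

- We find the best convergence time over all functions $\alpha(\tau)$, with the exact coefficient of $\kappa^2$, and a rule attaining it. We do the same for nonnegative rules.
- We prove a sharp threshold at $\operatorname{Var}\tau=2\,\mathbf E\tau+1$. Below it every rule needs order $\kappa^2$ updates. Above it order $\kappa$ suffices. For CMP staleness with many workers, the threshold is at decay parameter $\nu=1/2$.
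- We treat systems of $m$ workers, whose staleness values are dependent. Above the threshold, (1) matches a lower bound for all linear-span methods in both $m$ and $\kappa$, although the server stores only $x$.

Section II fixes the setting and Sections III–VI present the results. Related work and conclusions follow, and the proofs are in the appendix.

## II. Preliminaries

### A. Problem class

We seek a zero of $G:\mathbb R^d\to\mathbb R^d$. Rescaling the steps lets us take the Lipschitz constant to be 1.

**Assumption 1.** $G$ has a zero $x^*$, and for some $\mu\in[0,1]$ and all $x,y$,
$$\langle G(x)-G(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|G(x)-G(y)\|\le\|x-y\|.$$
Each evaluation $\widehat G(x)$ uses fresh randomness, independent of the schedule. It has mean $G(x)$ and variance at most $\sigma^2$.

A *rule* is any measurable real function $\alpha(\tau)$. Let $\kappa=1/\mu$. The *convergence time* $T(\alpha,\kappa)$ is the infimum of those $T>0$ for which some constant $C$ gives
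$$\mathbf E\|x_t-x^*\|^2\le Ce^{-t/T}\|x_0-x^*\|^2$$
for all $t$, all $x_0$ and all problems with $\mu=1/\kappa$ and $\sigma=0$, in every dimension.

The hard instances will be the maps $G(x)=\lambda x$ on $\mathbb C=\mathbb R^2$. They are descent-ascent fields of quadratic games, and the game is bilinear when $\operatorname{Re}\lambda=0$.

### B. System models

**(I) Independent staleness.** The $\tau_t$ are i.i.d. with an arbitrary law on $\{0,1,\dots\}$. An update with $\tau_t>t$ is skipped.

**(R) Renewal workers.** There are $m\ge2$ workers, all starting from $x_0$. Each repeatedly reads the server's point, computes, and delivers. Computation times are i.i.d. copies of a variable $D$ with mean 1 and a density supported in some $[d_0,d_1]\subset(0,\infty)$.

Staleness is measured by the clock, as $\tau=(m-1)D$. This is the average number of updates that the other workers make in time $D$. Jobs are numbered in order of starting, and $x_t$ is the point read by job $t$.

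**(U) Uniform scheduler.** At each step a uniformly random one of $m$ workers delivers its value and reads the new point, as happens with exponential computation times. Staleness is the number of intervening updates, as in [1, Algorithm 1]. The scheduler is stationary, and updates with $\tau_t>t$ are skipped. The $\tau_t$ are dependent, with $\mathbf P[\tau=j]=\frac1m(1-\frac1m)^j$.

We write $\bar\tau=\mathbf E\tau$. In (R) and (U), $\bar\tau=m-1$.

## III. On the limits of Sync-PSGD

In a synchronous round all workers evaluate the field at the same point. The following observation is well known, see [13].

**Proposition 1.** *Allow arbitrary real step sizes for each worker and round. There is a noiseless problem on which the squared error after $n$ rounds is at least $(1-\mu^2)^n$ times its initial value.*

Indeed, take $|\lambda|=1$ and $\operatorname{Re}\lambda=\mu$. A round multiplies $x$ by $1-\gamma\lambda$ for some real $\gamma$, and $|1-\gamma\lambda|^2\ge1-\mu^2$. A synchronous execution therefore needs order $\kappa^2$ rounds, and it makes no progress on a bilinear game.

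## IV. The proposed step size

### A. The affine rule

We keep the framework of [1] and change only the step size.

```
Algorithm 1 (parameter server; scale γ, offset θ, cutoff ℓ)
repeat
    receive g from a ready worker and measure its staleness τ
    if τ ≤ ℓ then x ← x − γ(θ − τ) g
    send x to that worker
```

For a large cutoff the right offset is $\theta=1+\bar\tau$. With $m$ workers the step is thus proportional to $m-\tau$.

### B. Tuning the impact of asynchrony

For a rule $\alpha$ define
$$K=\mathbf E[\alpha(\tau)],\qquad V=\mathbf E[\alpha(\tau)^2],\qquad Q=V+2K\,\mathbf E[\tau\alpha(\tau)].\tag{2}$$
Informally, in models (I) and (R) a small step changes the expected squared error by
$$-2K\langle G(x),x-x^*\rangle+Q\|G(x)\|^2.\tag{3}$$

The ratio $\mathbf E[\tau\alpha]/K$ is an effective delay. Signed steps can make it negative, so that the iteration looks ahead, as extragradient does [14]. The price is a larger $V$. The best trade-off is
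$$q=1+2\bar\tau-\operatorname{Var}\tau,$$
where we set $q=-\infty$ if $\mathbf E\tau^2=\infty$.

**Lemma 1.**

1. *If $\mathbf E\tau^2$ and $V$ are finite, then $Q=qK^2+\operatorname{Var}(\alpha(\tau)+K\tau)$. If also $q>0$, then $Q\ge c_0V$ for some $c_0>0$ depending only on the law of $\tau$.*
2. *For every law, the rules $(\theta_\ell-\tau)\mathbf 1[\tau\le\ell]$, with $\theta_\ell$ chosen so that $K=1$, satisfy $Q\to q$ as $\ell\to\infty$.*
3. *Let $\theta$ solve $\mathbf E(\theta-\tau)_+=1$. Among nonnegative rules with $K=1$, the rule $(\theta-\tau)_+$ minimizes $Q$. The minimum is $q_{\rm pos}=\mathbf E(\theta^2-\tau^2)_+\ge1$.*

By part 1, the rule $K(1+\bar\tau-\tau)$ is the only minimizer of $Q$ for a given mean step $K$.

## V. Convergence analysis

**Theorem 1.** *Fix an instance of model (I) or (R), and let $\kappa\to\infty$.*

1. *The best convergence time over all rules is*
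$$\inf_\alpha T(\alpha,\kappa)=\max\{q,0\}\,\kappa^2+o(\kappa^2).$$
*The same holds with the infimum restricted to the rules of Algorithm 1.*
2. *If $q<0$, then $\inf_\alpha T(\alpha,\kappa)=\Theta(\kappa)$.*
3. *If $\mathbf E\tau^2<\infty$, the infimum over nonnegative rules is $q_{\rm pos}\kappa^2+o(\kappa^2)$. The infimum over constant rules is at least $(1+2\bar\tau-o(1))\kappa^2$.*
4. *If $q>0$, then for every rule there is a noiseless bilinear game on which $\sum_t\mathbf E\|G(x_t)\|^2=\infty$.*

The upper bounds come from making (3) rigorous over blocks of updates. The lower bounds must also cover unbounded rules that depend on $\kappa$. We first show that convergence on slowly rotating fields forces the steps to be small, and then apply (3) to the fastest rotation.

The next theorem describes the accelerated regime, including its dependence on the number of workers. It applies to the following settings. CMP$(m,\nu)$ denotes the law $\mathbf P[\tau=j]\propto(m^j/j!)^\nu$ used in [1].

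| Setting | $h$ | Constants $c,C>0$ depend on |
|---|---|---|
| (I), any law with $q<0$ | $1$ | the law |
| (I), CMP$(m,\nu)$ with $0<\nu<1/2$ and $m$ large | $m$ | $\nu$ |
| (R), any $m$ with $q<0$ | $m$ | the law of $D$ |
| (U), any $m\ge2$ | $\sqrt m$ | nothing |

**Theorem 2.** *In each setting there is a rule $\alpha$, independent of $\mu$, with the following properties under Assumption 1.*

1. *If $\sigma=0$, then even for $\mu=0$ the iterates converge almost surely to a zero of $G$, and*
$$\sum_{t\ge0}\mathbf E\|G(x_t)\|^2\le Ch\|x_0-x^*\|^2 .$$
2. *Let $\mu'\ge0$ satisfy $\|G(x)\|^2\ge\mu'\|x-x^*\|^2$ for all $x$, and suppose $\mu+\mu'>0$. For $\eta\in(0,1]$ put $\rho=c(\eta\mu+\eta^2\mu')/h$. The rule $\eta\alpha$ gives*
$$\mathbf E\|x_t-x^*\|^2\le Ce^{-\rho t}\|x_0-x^*\|^2+C\eta^2\,\mathbf E[\alpha^2]\,\sigma^2/\rho .$$

The rules in the proof make the second term of (3) negative, so the iteration contracts without help from strong monotonicity. Taking $\mu'=0$ gives $T=O(h\kappa)$. Taking $\mu=0$ gives linear convergence on nonsingular bilinear games.

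No additional memory at the server can improve the order $h\kappa$.

**Theorem 3.** *In each setting, consider any method whose points lie in $x_0$ plus the span of the values delivered so far. For all $\kappa\ge2$ and $t\ge0$ there is a noiseless problem with*
$$\mathbf E\|x_t-x^*\|^2\ge c\,e^{-Ct/(h\kappa)}\|x_0-x^*\|^2 .$$

The reason is that $t$ updates contain, in expectation, only $O(t/h)$ evaluations that depend on one another in sequence.

**Corollary 1.** *In model (R) with $q<0$, some rule reaches $\mathbf E\|x_t-x^*\|^2\le\epsilon$ within*
$$O\!\left(\Big(m\kappa+\frac{\sigma^2}{\mu^2\epsilon}\Big)\log\Big(2+\frac{\|x_0-x^*\|^2}{\epsilon}\Big)\right)$$
*updates. The constant depends only on the law of $D$.*

The noise term does not grow with $m$, so the backward steps cost only a constant factor in statistical efficiency.

## VI. Case study

**CMP and Poisson $\tau$.** For fixed $\nu$, CMP$(m,\nu)$ has mean $m+O(1)$ and variance $m/\nu+O(1)$ [19]. Hence
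$$q=(2-1/\nu)\,m+O(1).$$
Successive probabilities have ratio $(m/(j+1))^\nu$, so for fixed $\delta>0$,
$$\mathbf E\big[1+\tau^2;\ |\tau-m|>\delta m\big]=e^{-\Omega(m)}.\tag{4}$$
The best nonnegative rule with $K=1$ has $V\le q_{\rm pos}\le1+2\bar\tau$. By (4) and Cauchy-Schwarz it puts weight $o(1)$ on $\tau<(1-\delta)m$. Therefore $q_{\rm pos}=(2+o(1))m$.

For large $m$, nonnegative rules thus gain nothing to leading order over a constant step with a cutoff. Signed rules gain a factor $2\nu/(2\nu-1)$ when $\nu>1/2$, which is 2 for Poisson staleness. They gain a factor of order $\kappa$ when $\nu<1/2$. The values of $\nu$ fitted in [1, Table I] range from 0.39 to 6.28, so they fall on both sides of $1/2$.

**Uniform and geometric $\tau$.** In model (I), the uniform law on $\{0,\dots,n\}$ has $q<0$ exactly when $n\ge12$. The geometric law with mean $m-1$ has $q<0$ exactly when $m\ge3$.

**Renewal workers.** In model (R), the condition $q<0$ reads
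$$\mathbf E[D^2]>\Big(\frac m{m-1}\Big)^2 .$$
Any variability in computation time therefore suffices once there are enough workers. If $D$ is uniform on $[\frac12,\frac32]$, then 25 workers need order $\kappa^2$ updates, while 26 workers need order $\kappa$.

## VII. Related work

Staleness-dependent steps appear in [1], [2], [4]. For minimization, they yield bounds in terms of the number of workers [5], [6], and asynchronous mini-batching yields bounds in terms of delay quantiles [7]. Our form $Q$ is built from the three moments in [1, Theorem 6]. We show that it governs the worst case exactly, including when $\mathbf E[\tau\alpha]$ is negative.

Adibi, Mitra and Hassani [8] prove linear convergence of delayed descent-ascent on strongly convex-concave problems, with a time bound cubic in the maximum delay. Delayed optimistic methods are analyzed in [9], [10]. Fujimoto, Abe and Ariu [11] predict beyond a fixed delay $m$, and obtain time $O(m^2\log m)$ on a fixed bilinear game. The work [12] studies the round complexity of delayed variational inequalities, spacing out extragradient queries for its upper bound. The idea of compensating delay by looking ahead comes from this literature. The methods in [9]–[12] store additional vectors and use different delay models. In (1), the look-ahead is supplied by the spread of the delays.

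The closest result is due to Shugart and Altschuler [13], who showed that negative step sizes make undelayed descent-ascent converge, with the optimal order in $\kappa$. Their schedules must vary in time and differ between the two players. They point out that this approach cannot extend to general monotone operators. Theorem 2 shows that, under asynchrony, one time-invariant scalar rule handles every monotone Lipschitz operator.

Our proofs use virtual iterates [15] and a slow-variation induction similar to that of [16]. Theorem 3 adapts the standard lower bounds for games [17] and for parallel oracles [18].

## VIII. Conclusions and Future Work

For monotone problems, the value of adapting to staleness is determined by its mean and variance. Variance lowers the cost of staleness. Past a sharp threshold it lets the plain asynchronous iteration outperform every synchronous step size schedule.

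The results have limits. The lower bounds in Theorem 1 use rotations, so they do not determine the best rule for pure minimization. At $q=0$ the upper bound is only $o(\kappa^2)$. We do not treat constraints or data-dependent delays, and we report no experiments.

The threshold is also specific to rules of the form $\alpha(\tau)$. A server that chooses steps from the whole history of time stamps can emulate extragradient with two workers. It applies $G(x)$, undoes that step with a second copy, applies the value at the intermediate point, and discards everything else.

## Appendix

We take $x^*=0$. Write $g_t=G(x_t)$ for $t\ge0$ and $g_t=0$ for $t<0$. Let $|Z|_2=(\mathbf E\|Z\|^2)^{1/2}$, and let $\xi_t$ be the noise in evaluation $t$.

### A. Proof of Lemma 1

Expanding the variance gives
$$\operatorname{Var}(\alpha+K\tau)=Q+K^2\mathbf E\tau^2-K^2(1+\bar\tau)^2=Q-qK^2.$$
Also $V=K^2+\operatorname{Var}\alpha\le(1+2\operatorname{Var}\tau)K^2+2\operatorname{Var}(\alpha+K\tau)$. Together these prove part 1.

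For part 2, put $M_i=\mathbf E[\tau^i;\tau\le\ell]$. Then $\theta_\ell=(1+M_1)/M_0$ and $Q=(1+M_1)^2/M_0-M_2$. This tends to $q$ if $\mathbf E\tau^2<\infty$. Otherwise $M_2\to\infty$, and $M_1\le R+(M_2\,\mathbf P[\tau>R])^{1/2}$ for every $R$. Hence $M_1^2=o(M_2)$ and $Q\to-\infty$.

For part 3, $K=1$ gives $Q-2\theta=\mathbf E[\alpha^2-2(\theta-\tau)\alpha]$. The integrand is minimized over $\alpha\ge0$ by $(\theta-\tau)_+$. Finally, $Q\ge V\ge1$ for such rules. ∎

### B. A common representation

We say that a run is *represented* with parameters $(K,Q,\ell,a)$ and modulus $\omega$ if $a>0$, $|K|\ell\le a$, $\omega(b)\to0$ as $b\to\infty$, and the following holds. There are a filtration $(\mathcal F_t)$ and linear combinations with random scalar coefficients, $P_t[z]$ of $z_{t-\ell},\dots,z_{t-1}$ and $Z_t[z]$ of $z_{t-\ell},\dots,z_t$, satisfying three conditions.

**(P1)** The sequence $x_t$ is adapted, and there is an adapted $y_t$ with $y_0=x_0$ and
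$$x_t=y_t+P_t[g]+\pi_t,\qquad y_{t+1}=y_t-Kg_t-Z_t[g]-\zeta_t .$$
Here $\mathbf E[Z_t[g]+\zeta_t\mid\mathcal F_t]=0$, $|\pi_t|_2^2\le\ell V\sigma^2$ and $|\zeta_t|_2^2\le V\sigma^2$.

**(P2)** For every adapted $z$, both $|P_t[z]|_2$ and $\sqrt\ell\,|Z_t[z]|_2$ are at most $a\max_{t-\ell\le s\le t}|z_s|_2$.

**(P3)** Let $\chi_t=K^2+2KP_t[1]+Z_t[1]^2$. For all integers $n\ge0$ and $b\ge2$,
$$\Big|\mathbf E\Big[\sum_{t=n+\ell}^{n+b\ell-1}(\chi_t-Q)\,\Big|\,\mathcal F_n\Big]\Big|\le\omega(b)\,b\,a^2 .$$

By (P2), $\mathbf E|\chi_t|\le4a^2/\ell$. Letting $b\to\infty$ in (P3) then gives $|Q|\le4a^2/\ell$.

For integer staleness put $k_j=\mathbf P[\tau=j]\alpha(j)$ and $\bar k_j=\sum_{i\ge j}k_i$, so that $\sum_{j\ge1}\bar k_j=\mathbf E[\tau\alpha]$. In model (U) also put
$$\bar\alpha(j)=\mathbf E[\alpha(\tau)\mid\tau\ge j],\qquad \beta(j)=\alpha(j)-\bar\alpha(j+1).$$

**Lemma 2.** *Let $0<V<\infty$. In (I) and (U), suppose $\alpha(j)=0$ for $j>\ell$, where $\ell\ge1$. Then the run is represented with $K=\mathbf E\alpha$ and the following parameters.*

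- *In (I): $Q$ as in (2), $a=\max\{|K|\ell,\ \sum_{j\ge1}|\bar k_j|,\ \sqrt{\ell V}\}$ and $\omega=0$.*
- *In (U): some $Q\le K^2+2K\mathbf E[\tau\alpha]+\operatorname{Var}\beta(\tau)$, $a=\max\{|K|\ell,\ \sum_{j\ge1}|\bar\alpha(j)|,\ \sqrt{\ell\,\mathbf E\beta^2}\}$ and $\omega=0$.*
- *In (R): $Q$ as in (2), $\ell=m\lceil1+d_1/d_0\rceil$, $a=\ell\sqrt V$, and $\omega$ depending only on the law of $D$.*

**Proof for (I).** Take $\pi_t=0$, $\zeta_t=\alpha(\tau_t)\xi_t$ and
$$P_t[z]=\sum_{j\ge1}\bar k_jz_{t-j},\qquad Z_t[z]=\alpha(\tau_t)z_{t-\tau_t}-\sum_jk_jz_{t-j}.\tag{5}$$
Since $P_{t+1}[g]-P_t[g]=Kg_t-\sum_jk_jg_{t-j}$, (P1) holds. The triangle inequality and the independence of $\tau_t$ from $\mathcal F_t$ give (P2). Finally, $\mathbf E[\chi_t\mid\mathcal F_t]=K^2+2K\mathbf E[\tau\alpha]+\operatorname{Var}\alpha=Q$.

**Proof for (U).** Let $I_{s,t}$ indicate that some worker holds version $s$ just before update $t$. Take $\pi_t$ and $\zeta_t$ as above, and
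$$P_t[z]=\sum_{j\ge1}I_{t-j,t}\,\bar\alpha(j)z_{t-j},\qquad Z_t[z]=\beta(\tau_t)z_{t-\tau_t}-\frac1m\sum_{j\ge0}I_{t-j,t}\,\beta(j)z_{t-j}.$$
For adapted $z$, the second term of $Z_t[z]$ is the conditional mean of the first.

We have $\bar\alpha(0)=K$ and $\bar\alpha(j)-\bar\alpha(j+1)=\beta(j)/m$. Update $t$ removes version $t-\tau_t$, so
$$\alpha(\tau_t)g_{t-\tau_t}+P_{t+1}[g]-P_t[g]=Kg_t+Z_t[g].$$
This is (P1). The event $\tau_t=j$ is independent of $\mathcal F_{t-j}$, which gives (P2).

For $t\ge n+\ell$, the variable $\chi_t$ depends only on which of the workers chosen at times $n-1,\dots,t$ coincide. By symmetry it is independent of $\mathcal F_n$, so we take $Q=\mathbf E\chi_t$. The bound on $Q$ follows from $\mathbf EP_t[1]=\sum_{j\ge1}\bar k_j$ and $\mathbf EZ_t[1]^2\le\operatorname{Var}\beta(\tau)$.

**Proof for (R).** Let job $r$ have starting time $S_r$, duration $D_r$ and step $\alpha_r=\alpha(\tau_r)$, where $\tau_r=(m-1)D_r$. Let $\mathcal F_t$ contain the durations and noises of the jobs $r<t$. Then $S_t$ and $x_t$ are $\mathcal F_t$-measurable, and $D_t$ is independent of $\mathcal F_t$.

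Let $A_t=\{r<t:S_r+D_r>S_t\}$ be the set of pending jobs. Each $r\in A_t$ has $t-r\le\ell$. Take
$$P_t[z]=\sum_{r\in A_t}\alpha_rz_r,\quad Z_t[z]=(\alpha_t-K)z_t,\quad \pi_t=\sum_{r\in A_t}\alpha_r\xi_r,\quad \zeta_t=\alpha_t\xi_t .$$
Then (P1) holds with $y_t=x_0-\sum_{r<t}\alpha_r(g_r+\xi_r)$, because the noises are orthogonal given the schedule. (P2) follows from $|\alpha_rz_r|_2=\sqrt V|z_r|_2$.

For (P3), condition on $\mathcal F_n$ and put $B=b\ell$. All implied constants below depend only on the law of $D$. The sum in (P3) has the same expectation as $2K\sum_t(P_t[1]-\alpha_t\tau_t)$.

Let $N_r=\#\{t:r\in A_t\}$ and $u_r=\alpha_r(N_r-\tau_r)$. Both $N_r$ and $\tau_r$ lie in $[0,\ell]$. Exchanging the order of summation turns $\sum_t(P_t[1]-\alpha_t\tau_t)$ into $\sum_{r=n}^{n+B-1}u_r$, except for the first and last $\ell$ values of $r$. These contribute $O(\ell^2\sqrt V)$ in expectation. Since $|K|\le\sqrt V$, it suffices to show
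$$\Big|\mathbf E\sum_{r=n}^{n+B-1}u_r\Big|=o(b)\,\ell^2\sqrt V.\tag{6}$$
We may likewise omit the jobs $r<m$, which start simultaneously.

The starting times of the jobs $r\ge n$ form $m$ independent renewal processes. Their first points are known and lie in $[S_n,S_n+d_1]$. Let $J=\{r\ge n:S_r<S_n+B/m\}$. The law of large numbers and bounded convergence, applied to each worker, give $\mathbf E|\#J-B|=o(b)\,m$. The event $r\in J$ belongs to $\mathcal F_r$, and $\mathbf E[|u_r|\mid\mathcal F_r]\le\ell\sqrt V$. We may therefore replace the range in (6) by $J$.

Blackwell's theorem [20] says that a nonlattice renewal process with mean spacing 1 has $d+o(1)$ expected points in $(s,s+d)$ as $s\to\infty$. By monotonicity this is uniform in $d\le d_1$. For our processes the error is thus at most $\psi(s-S_n)$, where $\psi$ is bounded and decreases to zero.

Number each worker's remaining jobs $j=0,1,\dots$. Job $j$ starts no earlier than $S_n+jd_0$. Given that worker's own process, the expectation of $N_r-\tau_r$ for this job is at most $m\psi(jd_0)$ in absolute value. Hence
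$$\Big|\mathbf E\sum_{r\in J}u_r\Big|\le m^2\sqrt V\sum_{j\le B/(md_0)}\psi(jd_0)=o(b)\,m^2\sqrt V,$$
which proves (6). ∎

### C. The block estimate

**Lemma 3.** *Given $\epsilon>0$ and $\omega$, there are $b$, $a_0\le1/(48b)$ and $C$ with the following property. Consider a represented run with $a\le a_0$. Put $B=b\ell$ and $\varsigma=\sigma\sqrt{V\ell}/a$. For every multiple $n\ge0$ of $B$ and $n\le t\le n+B$,*
$$|x_t-y_n|_2\le7ba(|y_n|_2+\varsigma),\qquad |g_t|_2\le2|g_n|_2+\varsigma.\tag{7}$$
*Moreover,*
$$|y_{n+B}|_2^2=|y_n|_2^2-2K\sum_{t=n}^{n+B-1}\mathbf E\langle g_t,x_t\rangle+BQ|g_n|_2^2+R_n,\tag{8}$$
*where $|R_n|\le\epsilon\,ba^2|g_n|_2^2+CBV\sigma^2$.*

**Proof.** Let $\Gamma_t=|g_t|_2+\varsigma$ and $M=\max_{n-\ell\le t\le n+B}\Gamma_t$. This is finite by (P1) and (P2). For $n\le t\le n+B$, orthogonality of the martingale increments gives
$$|x_t-y_t|_2\le aM,\qquad |y_t-y_n|_2\le B|K|M+\sqrt b\,aM\le2baM .$$
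Thus $|x_t-y_n|_2\le3baM$ and $|g_t-g_n|_2\le4baM$.

Suppose inductively that $\Gamma_t\le2\Gamma_n$ for $n-\ell\le t\le n$. This holds at $n=0$. Then $M\le\max\{2\Gamma_n,\Gamma_n+4baM\}$, so $M\le2\Gamma_n$. Within the block,
$$|\Gamma_t-\Gamma_n|\le|g_t-g_n|_2\le8ba\Gamma_n\le\Gamma_n/6,$$
which gives the induction hypothesis at $n+B$. Also $\Gamma_n\le|x_n|_2+\varsigma\le|y_n|_2+\varsigma+\Gamma_n/8$. These estimates prove (7).

By (P1),
$$|y_{t+1}|_2^2-|y_t|_2^2=-2K\,\mathbf E\langle g_t,x_t\rangle+e_t,\tag{9}$$
where
$$e_t=K^2|g_t|_2^2+2K\,\mathbf E\langle g_t,P_t[g]+\pi_t\rangle+|Z_t[g]+\zeta_t|_2^2 .$$
By (P2), $|e_t|\le4a^2M^2/\ell$. The first $\ell$ steps of the block therefore contribute at most $20a^2\Gamma_n^2$ to $|R_n|$.

For the later steps, write $g_s=g_n+(g_s-g_n)$. Both parts are adapted for $s\ge n$. With $\Delta=8ba\Gamma_n+\varsigma$, (P2) and Cauchy-Schwarz give
$$\big|e_t-\mathbf E[\chi_t\|g_n\|^2]\big|\le\frac{4a^2}{\ell}\big(2|g_n|_2\Delta+\Delta^2\big).$$
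Since $g_n$ is $\mathcal F_n$-measurable, (P3) yields
$$|R_n|\le ba^2\Big(\frac{20\Gamma_n^2}b+\omega(b)|g_n|_2^2+8|g_n|_2\Delta+4\Delta^2\Big).$$
Choose $b$ large and then $a_0$ small. Apply Young's inequality to $|g_n|_2\varsigma$, and use $ba^2\varsigma^2=BV\sigma^2$. ∎

### D. Proofs of Theorem 2 and Corollary 1

**Choice of the rule.** In each setting we find a represented rule with
$$\ell\le Ch,\qquad K\ge c_1a/\ell,\qquad Q\le-c_1a^2/\ell,\tag{10}$$
where $c_1>0$ depends only on what the table allows. Multiplying the rule by a positive number preserves (10).

*Model (I), fixed law.* Use Lemma 1, part 2.

*Model (I), CMP.* The rule $1+\bar\tau-\tau$ has $K=1$, $V=1+\operatorname{Var}\tau=O(m)$ and $Q=q\le-cm$. For this rule,
$$\bar k_j=\mathbf P[\tau\ge j]-\mathbf E[\tau-\bar\tau;\ \tau\ge j].$$
Both terms are nonnegative, so $\sum_{j\ge1}|\bar k_j|\le\bar\tau+\operatorname{Var}\tau=O(m)$. By (4), cutting the rule off at $\ell=2m$ changes these quantities by $o(1)$. Hence $a=O(m)$ and (10) holds.

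*Model (R).* Let $m_0$ be the least $m$ with $q<0$. For all $m\ge m_0$ use $\alpha=1+(m_0-1)(1-D)$. Then $K=1$, $V$ is independent of $m$, and
$$\frac Q{m-1}=\frac V{m-1}+2\big(1-(m_0-1)\operatorname{Var}D\big).$$
This decreases in $m$. It is negative at $m_0$, where $Q=q$. So $Q\le-cm$ and (10) holds.

*Model (U), large $m$.* Let $n=\lceil8\sqrt m\rceil$, and suppose $32\le n\le m/4$. Put $\ell=2n$. Choose $\alpha$ so that $k_j=3/n$ for $j<n$, $k_j=-2/n$ for $n\le j<2n$, and $k_j=0$ otherwise. Then $K=1$ and $2\mathbf E[\tau\alpha]=-(3n+1)$.

Since $(1-1/m)^{2n}\ge1/2$, we have $|\bar\alpha|\le4$ and $V\le26m/n\le n/2$. Thus $\mathbf E\beta^2\le2V+32\le2n$. Lemma 2 gives $Q\le-n$ and $a\le8n$, so (10) holds.

*Model (U), the finitely many other $m\ge2$.* The rule $m-\tau$ has $K=1$, $\mathbf E[\tau\alpha]=-(m-1)^2$, $\bar\alpha(j)=1-j$ and $\beta\equiv m$. Cut it off at $\ell$. By dominated convergence, the bound on $Q$ in Lemma 2 tends to $1-2(m-1)^2<0$ as $\ell\to\infty$. A fixed large $\ell$ gives (10).

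**Descent.** Apply Lemma 3 with $\epsilon=c_1/2$, and scale $\alpha$ so that $a=a_0$. The rule $\eta\alpha$ has $a=\eta a_0$ and $V=\eta^2\mathbf E[\alpha^2]$. For this rule, (8) gives
$$|y_{n+B}|_2^2\le|y_n|_2^2-\frac{2c_1a\mu}{\ell}\sum_{t=n}^{n+B-1}|x_t|_2^2-\frac{c_1}2ba^2|g_n|_2^2+CBV\sigma^2.\tag{11}$$

**Part 2.** By (7), within the block,
$$\tfrac13|y_n|_2^2-C\ell V\sigma^2\le|x_t|_2^2\le3|y_n|_2^2+C\ell V\sigma^2 .$$
Insert the lower bound and $|g_n|_2^2\ge\mu'|x_n|_2^2$ into (11). For small enough $c$ we have $\rho B\le1$ and
$$|y_{n+B}|_2^2\le(1-\rho B)|y_n|_2^2+CBV\sigma^2 .$$
Iterating this and using the upper bound on $|x_t|_2^2$ proves part 2.

**Part 1.** Sum (11) with $\sigma=0$ and $\eta=1$. By (7), $\sum_t|g_t|_2^2\le C\ell\|x_0\|^2$. By (P2), $\sum_t|P_t[g]|_2^2$ and $\sum_t|Z_t[g]|_2^2$ are finite as well. In particular $g_t\to0$ and $x_t-y_t\to0$ almost surely.

For any zero $z$ of $G$, the conditional form of (9) gives
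$$\mathbf E\big[\|y_{t+1}-z\|^2\mid\mathcal F_t\big]\le\|y_t-z\|^2+w_t,$$
where $w_t\ge0$ is adapted and $\sum_t\mathbf Ew_t<\infty$. By supermartingale convergence, $\|y_t-z\|$ converges almost surely. This holds simultaneously on a countable dense set of zeros, and hence for all zeros.

The sequence $x_t$ is therefore bounded. Any cluster point $z$ is a zero, and for it the limit of $\|x_t-z\|$ must be 0. ∎

**Corollary 1.** In model (R) the scaled rule has $\mathbf E[\alpha^2]=a_0^2/\ell^2\le1/m^2$. With $\mu'=0$, the noise term in part 2 is at most $C\eta\sigma^2/(m\mu)$. Take $\eta=\min\{1,\ \epsilon m\mu/(2C\sigma^2)\}$. ∎

### E. Proof of Theorem 3

Let $S$ be the forward shift on $\mathbb R^d$. Take $x_0=0$ and
$$G(x)=\tfrac{1+\mu}2x-\tfrac{1-\mu}2Sx-e_1 .$$
This field satisfies Assumption 1. Its zero, which in this proof is not the origin, has coordinates $x_i^*\propto\varrho^{\,i}$, where $\varrho=\frac{1-\mu}{1+\mu}\ge e^{-4\mu}$.

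Call a sequence of evaluations a *chain* if each starts after the previous one has been delivered. Let $H_t\le t$ be the length of the longest chain delivered before $x_t$ is formed. By induction, $x_t$ is supported on the first $H_t$ coordinates. For large $d$ it follows that $\|x_t-x^*\|^2\ge\frac12\varrho^{2H_t}\|x^*\|^2$. By Jensen's inequality it remains to show $\mathbf EH_t\le Ct/h$.

In (I) and (U), the evaluations of a chain occupy disjoint intervals of updates. At most $2t/h$ of them have staleness at least $h/2$. The expected number of the others is at most $t\,\mathbf P[\tau<h/2]$. This is at most $Ct/h$ in each setting, using (4) for CMP.

In (R), job $t$ starts by time $d_1t/m$ and every job lasts at least $d_0$. Hence $H_t\le d_1t/(d_0m)$. ∎

### F. A necessary condition for convergence

For $\rho\ge0$, let $\tilde\alpha(j)=e^{\rho(j+1)/2}\alpha(j)$ in model (I), and $\tilde\alpha=\alpha$ in model (R).

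**Lemma 4.** *Fix model (R), or model (I) with $\mathbf E\tau^2<\infty$. For each $\epsilon\in(0,1)$ there is $\delta\in(0,1)$ with the following property. Run any rule $\alpha$ on $G(x)=\lambda x$, with $\lambda\ne0$, $x_0=1$ and $\sigma=0$. Suppose that $0\le\rho\le\delta$ and $\sum_te^{\rho t}|x_t|_2^2<\infty$. Let $K,V,Q$ be the quantities (2) for $\tilde\alpha$. Then $|\lambda|^2V\le9$. If also $|\lambda|^2V\le\delta^2$ and $0\le\operatorname{Re}\lambda\le\delta|\lambda|$, then*
$$(1-\epsilon)\rho\le2K\operatorname{Re}\lambda-|\lambda|^2(Q-\epsilon V).\tag{12}$$

**Proof.** Rescaling the rule, we may assume $|\lambda|=1$. Put $\mu=\operatorname{Re}\lambda$. Summability excludes $V=0$.

*Model (R).* Every job is applied exactly once, so $\sum_t|x_{t+1}-x_t|_2^2=V\sum_t|x_t|_2^2$. Hence $V\le4$.

Apply Lemma 3 with tolerance $\epsilon/(2\ell)$, which is possible for small $\delta$ because $a=\ell\sqrt V$. Then $|R_n|\le\frac\epsilon2BV|x_n|_2^2$. By (7), $|x_t|_2^2=(1+O(\sqrt V))|y_n|_2^2$ within the block. Also $|K|\le\sqrt V$, $Q=O(V)$ and $\mu\le\delta$. For small $\delta$, (8) therefore gives
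$$|y_{n+B}|_2^2\ge\big(1-B(2K\mu-Q+\epsilon V)\big)|y_n|_2^2 .$$
Summability forces the factor on the right to be less than $e^{-\rho B}$. For small $\delta$ this implies (12).

*Model (I).* Replace $x_t$ by $e^{\rho t/2}x_t$ and keep the notation $g_t=\lambda x_t$. The new sequence satisfies
$$x_{t+1}=(1+\rho')x_t-\tilde\alpha(\tau_t)g_{t-\tau_t},\qquad \rho'=e^{\rho/2}-1\in[\rho/2,\rho],$$
and $X=\sum_t|x_t|_2^2$ is finite. We have $\sum_t|x_{t+1}-(1+\rho')x_t|_2^2=VX$, so $\sqrt V\le2+\rho'\le3$.

Now let $V\le\delta^2$ and put $c_j=X^{-1}\sum_{t\ge0}\mathbf E\langle x_t,x_{t+j}\rangle$. The last identity gives $\sum_t|x_{t+1}-x_t|_2^2\le4\delta^2X$. By Cauchy-Schwarz,
$$|1-c_j|\le2\min\{1,j\delta\}.\tag{13}$$

Define $P_t$ and $Z_t$ by (5) for the rule $\tilde\alpha$, and let $y_t=x_t-P_t[g]$. Since $A=\sum_{j\ge1}|\bar k_j|\le(V\mathbf E\tau^2)^{1/2}$ is finite, $|y_t|_2\to0$ and the series below converge absolutely. We have
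$$y_{t+1}=y_t+\rho'x_t-Kg_t-Z_t[g].$$
Expand $|y_{t+1}|_2^2$ as in (9), sum over $t$, and drop the nonnegative term $\rho'^2X$. Since $\langle g_s,g_t\rangle=\langle x_s,x_t\rangle$ for $s,t\ge0$, we obtain
$$-\frac1X\ge2\rho'(1-A-|K|)-2K\mu+V+2K\sum_{j\ge1}\bar k_jc_j+K^2-\sum_{i,j}k_ik_jc_{|i-j|}.$$

If every $c_j$ equalled 1, the last four terms would sum to $Q$. By (13) and Cauchy-Schwarz, their sum differs from $Q$ by at most
$$4V\big(\mathbf E[\tau^2\min\{1,\delta\tau\}^2]\big)^{1/2}+4\delta V(\mathbf E\tau^2)^{1/2}.$$
For small $\delta$ this is at most $\epsilon V$ by dominated convergence, and also $A+|K|\le\epsilon$. This proves (12). ∎

### G. Proof of Theorem 1

**Upper bounds in parts 1 and 3.** Take a rule from part 2 or part 3 of Lemma 1. It has $K=1$ and is represented, by Lemma 2. Denote its parameters by $Q_1$ and $a_1$. Fix $q'>\max\{Q_1,0\}$, and multiply the rule by $\gamma=1/(q'\kappa)$.

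Choose $\epsilon>0$ with $Q_1+\epsilon a_1^2/\ell\le q'$. Lemma 3 applies for large $\kappa$. By (7), $|x_t|_2=(1+o(1))|y_n|_2$ within each block, uniformly over problems. Using $|g_n|_2\le|x_n|_2$ in (8),
$$|y_{n+B}|_2^2\le|y_n|_2^2-\frac{2\gamma}\kappa\sum_{t=n}^{n+B-1}|x_t|_2^2+Bq'\gamma^2|x_n|_2^2=\Big(1-\frac{(1+o(1))B}{q'\kappa^2}\Big)|y_n|_2^2 .$$
Hence $T\le(q'+o(1))\kappa^2$. By Lemma 1, $q'$ can be taken arbitrarily close to $\max\{q,0\}$, or to $q_{\rm pos}$ for nonnegative rules.

**Lower bounds in parts 1 and 3.** For $q\le0$ the lower bound in part 1 is trivial. In the remaining cases $\tilde\alpha$ satisfies, whenever $V<\infty$,
$$Q\ge q_*K^2,\qquad Q\ge c_0V,\tag{14}$$
with $q_*$ as follows.

- For arbitrary rules and $q>0$, take $q_*=q$, by Lemma 1.
- For nonnegative rules, $\tilde\alpha$ is nonnegative too. Take $q_*=q_{\rm pos}$ and $c_0=1$.
- For constant rules, $\tilde\alpha$ is a multiple of a positive nondecreasing function, so $K\mathbf E[\tau\tilde\alpha]\ge K^2\bar\tau$. Take $q_*=1+2\bar\tau$ and $c_0=1$.

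Fix $\epsilon<\min\{1,c_0/2\}$ and take $\delta$ from Lemma 4. Suppose $0<\rho\le\delta$ and $\rho<1/T(\alpha,\kappa)$. The summability hypothesis then holds for every $\lambda$ with $|\lambda|\le1$ and $\operatorname{Re}\lambda=1/\kappa$.

Taking $|\lambda|=1$ gives $V\le9$. For large $\kappa$ we may therefore apply (12) with $|\lambda|=\delta/3$. Together with (14), this gives
$$\frac{\delta^2c_0}{18}\,V\le\frac{2K}\kappa\le\frac{2\sqrt V}\kappa .$$
So $V\le\delta^2$ once $\kappa$ exceeds a bound that does not depend on the rule. We may now apply (12) with $|\lambda|=1$:
$$(1-\epsilon)\rho\le\frac{2K}\kappa-\Big(1-\frac\epsilon{c_0}\Big)q_*K^2\le\frac1{(1-\epsilon/c_0)\,q_*\kappa^2}.$$
Since $\epsilon$ is arbitrary, $T(\alpha,\kappa)\ge(q_*-o(1))\kappa^2$, uniformly over the class of rules.

**Part 2** follows from Theorems 2 and 3.

**Part 4.** Suppose the sum is finite for every purely imaginary $\lambda$ with $0<|\lambda|\le1$. Apply Lemma 4 with $\rho=0$ and $\epsilon<\min\{1,c_0\}$. It gives $0<V<\infty$, and for small $|\lambda|$, (12) gives $Q\le\epsilon V$. This contradicts $Q\ge c_0V$. ∎
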